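\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\FFC}{F_{\mathrm{FC}}}
\newcommand{\FWS}{F_{\mathrm{WS}}}

\title{A Short Proof that Weight Sharing is Crucial to Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tying the weights of a network can decide whether gradient descent manages to train it. Shalev-Shwartz, Shamir and Shammah established this for a target which adds a parity of degree $1$ to a parity of degree $k$, over $k$ Gaussian patches of dimension $d$. With a shared filter, $\mathrm{poly}(k,1/\epsilon)$ iterations give accuracy $\epsilon$. With separate filters, the loss is still constant after $o(d^{k/4})$ iterations. We give a simpler proof, built on one scalar inequality for each architecture. Separate filters have an overlap $\rho$ with the target which grows by at most $\rho^{k-2}$ per step. A shared filter has a weighted distance to the target which shrinks by a fixed factor per step. The proof also improves the upper bound to $O(k^5\log(k/\epsilon))$.
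\end{abstract}

\section{Introduction}

Convolutional networks have fewer parameters than their unconstrained counterparts, so it is natural that they should need less data. Their effect on optimization is less obvious. Suppose that two architectures can both express the target, and that exact gradients of the expected loss are available. Why should Gradient Descent (GD) succeed with one and fail with the other?

Shalev-Shwartz, Shamir and Shammah \cite{sss} answered this question with an example. A filter is applied to $k$ patches, giving activations $z_1,\ldots,z_k$, and the label is $z_1+\prod_l z_l$. Under Weight Sharing (WS), the term $z_1$ guides the only filter there is. In the architecture they call Fully Connected (FC), each patch has its own filter, and $k-1$ of the filters receive almost no signal. Their main result, Theorems 3 and 4 of \cite{sss}, turns this picture into a separation in running time.

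In the original proof, the positive half has two phases. A reflection argument and an integral over a planar sector show that the angle to the target decreases. Further geometric estimates then show that, once the angle is small, the distance decreases too. The negative half also follows angles, and treats separately the filters which have passed near the origin.

We follow different quantities. For FC, we use the correlation between a learned neuron and the target neuron. It is Lipschitz everywhere, including the origin, and shrinking a filter cannot increase its absolute value. For WS, we use the distance to the line spanned by the target. This distance contracts at every step, and on the line the problem is one dimensional. A single potential function combines the two facts, with no angles and no phases.

Section~\ref{sec:main} states the results, and Appendix~\ref{app:main} proves the positive result for all $k\ge2$ and the negative result for all $k\ge12$. This includes the whole range of the original argument, which controls about $d^{k/3-3}/k$ steps of unit learning rate and so reaches order $d^{k/4}$ only for $k\ge36$. The statement in \cite{sss} does not exclude smaller $k$, so Appendix~\ref{app:small} supplies the remaining ten values. These take a longer calculation, which is used nowhere else.

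\subsection{Related Work}

The closest work is \cite{sss}, and we know of no other proof of its separation. We keep its decomposition of the loss, its use of Hoeffding's inequality, and its observation that an FC gradient is a radial term plus a small term. Convolutional and unshared networks are compared in other models in \cite{malach,li,mori}, and \cite{brutzkus} analyzes GD for a ReLU filter with Gaussian inputs.

Our tools have precedents. The arcsine formula is due to Williams \cite{williams}, and describing training through overlaps is classical, see e.g.\ \cite{saad}. Polynomial recursions for a small overlap underlie the lower bounds of \cite{benarous}, and a similar plateau for products of linear units is studied in \cite{barak}. Splitting an iterate into signal and orthogonal parts is familiar from phase retrieval \cite{chen}, and weighting two errors is the usual way to analyze a cascade of stable systems. Our one dimensional estimate uses monotonicity of the activation, as do \cite{kalai,mei,sss,yehudai}. Appendix~\ref{app:small} uses a nonlinear analogue of the balance between layers studied in \cite{du}. All that we need from these works is proved below.

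\section{The Separation for a Sum of Two Parities}\label{sec:main}

Theorem~\ref{thm:fc} is the lower bound for FC, and Theorem~\ref{thm:ws} is the upper bound for WS. We first set up the formulas common to both.

\subsection{Setting, Notation}\label{sec:setting}

Let $k\ge2$, let $x_1,\ldots,x_k$ be independent standard Gaussian vectors in $\reals^d$, and let $\sigma=\mathrm{erf}$. Fix a target filter $u\in\reals^d$ with norm $r>0$. The predictor and the two objectives are
\begin{gather*}
p_{w_1,\ldots,w_k}=\sigma(w_1^\top x_1)+\prod_{l=1}^k\sigma(w_l^\top x_l),\\
\FFC(w_1,\ldots,w_k)=\tfrac12\E\big[(p_{w_1,\ldots,w_k}-p_{u,\ldots,u})^2\big],
\qquad \FWS(w)=\FFC(w,\ldots,w).
\end{gather*}
A superscript $+$ marks the value of a quantity after one step of GD. We write $\cos(w,v)$ for the cosine of the angle between $w$ and $v$, taken to be $0$ if either vanishes. Finally, put $V(w,v)=\E[\sigma(w^\top x_1)\sigma(v^\top x_1)]$.

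\begin{lemma}\label{lem:V}
The function $V$ is given by Williams' formula,
\begin{equation}\label{eq:V}
V(w,v)=\frac2\pi\arcsin\frac{2w^\top v}{\sqrt{(1+2\norm w^2)(1+2\norm v^2)}},
\end{equation}
and it satisfies:
\begin{enumerate}
\item[(a)] $|V(w,v)|\le|\cos(w,v)|\sqrt{2\norm w^2/(1+2\norm w^2)}$.
\item[(b)] $|V(\lambda w,v)|\le|V(w,v)|$ whenever $|\lambda|\le1$.
\item[(c)] $\norm{\nabla_wV(w,v)}\le(1+2\norm w^2)^{-1/2}\le1$.
\end{enumerate}
\end{lemma}

\subsection{Exact Loss and Gradient}\label{sec:exact}

For the FC architecture, write $Q_l=V(w_l,w_l)$ and $R_l=V(w_l,u)$. Define the \emph{overlap} to be $\rho=\max_{l\ge2}|R_l|$.

\begin{lemma}\label{lem:loss}
With $V_*=V(u,u)$,
\begin{equation}\label{eq:loss}
\FFC=\tfrac12\big(Q_1-2R_1+V_*\big)+\tfrac12\Big(\prod_lQ_l-2\prod_lR_l+V_*^k\Big).
\end{equation}
If $r^2\ge12k^2/\pi^2$ and $\rho\le1/12$, then $\FFC\ge1/8$.
\end{lemma}

The condition on $r$ is the non degeneracy assumption of \cite{sss}. Both lemmas are proved in Appendix~\ref{app:basic}. To differentiate \eqref{eq:loss}, we need only the gradient $g(w,v)$ of $V$ in its first argument. From \eqref{eq:V},
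\begin{equation}\label{eq:g}
g(w,v)=\frac4{\pi D}\Big(v-\frac{2w^\top v}{1+2\norm w^2}\,w\Big),
\qquad D=\sqrt{(1+2\norm w^2)(1+2\norm v^2)-4(w^\top v)^2}.
\end{equation}
In particular, $g(w,w)=a(\norm w)\,w$, where
\[
a(n)=\frac4{\pi(1+2n^2)\sqrt{1+4n^2}}\le\frac4\pi .
\]

\subsection{Hardness Result for GD - FC Architecture}\label{sec:fc}

\begin{theorem}\label{thm:fc}
Assume $r^2\ge12k^2/\pi^2$. Draw the coordinates of the initial filters independently and uniformly from $\{\pm c\}$, where $c>0$, and run GD on $\FFC$ with any learning rates $\eta_t\in(0,1]$. With probability at least $1-2ke^{-d^{1/3}/6}$, the loss is at least $1/8$ at every time $t\le\kappa d^{k/4}$, where $\kappa>0$ depends only on $c$. For $k\ge4$, the same holds at every time $t\le0.4\,d^{k/3-1}$, whatever the value of $c$.
\end{theorem}

In particular, $o(d^{k/4})$ iterations do not suffice. The reason is that the overlap starts below $d^{-1/3}$, and then grows very slowly.

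\begin{lemma}\label{lem:overlap}
For $k\ge3$, every step satisfies $\rho^+\le\rho+\rho^{k-2}$. Consequently, if $\rho\le0.6\,b$ at some time, with $b>0$, then $\rho\le b$ throughout the next $\lfloor0.4\,b^{3-k}\rfloor$ steps.
\end{lemma}

See Appendix~\ref{app:fc} for the proofs.

\subsection{Positive Result for GD - WS Architecture}\label{sec:ws}

Here each gradient step is followed by projection onto the ball $\{\norm w\le r\}$, and the initial point lies in the half ball
\[
H=\{w:\ \norm w\le r,\ w^\top u\ge0\}.
\]
These are the standing assumptions of \cite[Section 4.6]{sss}, except that we also allow $w^\top u=0$. A symmetric random initialization, projected onto the ball, lies in $H$ with probability at least $1/2$. Set
\[
L=16k^2,\qquad \mu=(1+4r^2)^{-3/2}.
\]

\begin{theorem}\label{thm:ws}
From any $w^{(0)}\in H$, projected GD on $\FWS$ with a constant learning rate $\eta\in(0,1/L]$ satisfies
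\[
\norm{w^{(t)}-u}\le\frac{5Lr}{\mu}\,e^{-\eta\mu t/2}\qquad\text{for all }t.
\]
In particular, let $r^2=12k^2/\pi^2$ as in \cite{sss}, and let $\eta=1/L$. Then for every $\epsilon\in(0,1)$, all iterates after the first $O(k^5\log(k/\epsilon))$ are within $\epsilon$ of $u$.
\end{theorem}

Let $w_\perp$ be the component of $w$ orthogonal to $u$. We show that every step contracts
\[
\Phi(w)=\norm{w-u}+\frac{4L}{\mu}\norm{w_\perp}.
\]
This follows from three properties of the gradient.

\begin{lemma}\label{lem:ws}
The following hold.
\begin{enumerate}
\item[(a)] $\nabla\FWS$ is $L$-Lipschitz.
\item[(b)] For $w\in H$, we have $\nabla\FWS(w)=Aw-Bu$ for some $A\in[\mu,L]$ and $B\ge0$.
\item[(c)] For $v$ on the segment $[0,u]$, we have $\nabla\FWS(v)=\gamma(v-u)$ for some $\gamma\in[\mu,L]$.
\end{enumerate}
\end{lemma}

Part (b) drives the iterate towards the segment, and part (c) drives it along the segment towards $u$. Part (a) bounds the error made by applying (c) off the segment. See Appendix~\ref{app:ws} for the proofs.

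\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proofs of Sections~\ref{sec:setting} and~\ref{sec:exact}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
We have $\sigma(z)=\E\,\mathrm{sign}(\sqrt2z+\zeta)$ for $\zeta\sim N(0,1)$. So $V(w,v)$ is the correlation between the signs of the inner products of a standard Gaussian vector in $\reals^{d+2}$ with
\[
\tilde w=(\sqrt2w,1,0)\qquad\text{and}\qquad\tilde v=(\sqrt2v,0,1).
\]
Let $\theta$ be the angle between these vectors. By rotation invariance, the signs differ with probability $\theta/\pi$. Hence $V=1-2\theta/\pi$, which is \eqref{eq:V}.

Part (a) follows from $\frac2\pi|\arcsin z|\le|z|$. Part (b) holds because $n/\sqrt{1+2n^2}$ increases with $n$. For (c), the gradient of $\theta$ with respect to $\tilde w$ has norm $1/\norm{\tilde w}$, so $\norm{\nabla_wV}\le2\sqrt2/(\pi\norm{\tilde w})\le1/\norm{\tilde w}$.
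\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The degree $1$ terms do not depend on $x_k$, and the degree $k$ terms are odd in $x_k$. They are therefore uncorrelated, and independence of the patches gives \eqref{eq:loss}.

For $w=v=u$, the angle above satisfies $\theta/2\le\tan(\theta/2)=(1+4r^2)^{-1/2}\le1/(2r)$. Thus $V_*\ge1-\frac2{\pi r}\ge1-\frac1{\sqrt3k}$, and $V_*^k\ge1-1/\sqrt3$ by Bernoulli's inequality. The first bracket in \eqref{eq:loss} is the mean of a square, so
\[
\FFC\ge\tfrac12V_*^k-\rho\ge\tfrac12\big(1-\tfrac1{\sqrt3}\big)-\tfrac1{12}>\tfrac18.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:fc}}\label{app:fc}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
By \eqref{eq:loss}, the step for a filter $l\ge2$ is
\begin{equation}\label{eq:step}
w_l^+=(1-\alpha_l)w_l+\xi_l,\qquad
\alpha_l=\eta_t\,a(\norm{w_l})\prod_{j\ne l}Q_j,\qquad
\xi_l=\eta_t\,g(w_l,u)\prod_{j\ne l}R_j.
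\end{equation}
Here $0\le\alpha_l\le4/\pi<2$ and $\norm{\xi_l}\le\rho^{k-2}$. Parts (c) and (b) of Lemma~\ref{lem:V} give
\[
|R_l^+|\le|V((1-\alpha_l)w_l,u)|+\norm{\xi_l}\le\rho+\rho^{k-2}.
\]
The second claim follows by induction, since a step adds at most $b^{k-2}$ as long as $\rho\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fc}]
Put $\delta=d^{-1/3}$. Hoeffding's inequality gives $\Pr[|\cos(w_l^{(0)},u)|>s]\le2e^{-ds^2/2}$. By a union bound, with the stated probability,
\begin{equation}\label{eq:init}
|\cos(w_l^{(0)},u)|\le\delta/\sqrt3<0.6\,\delta\qquad\text{for all }l.
\end{equation}
On this event, $\rho\le0.6\,\delta$ initially, by Lemma~\ref{lem:V}(a).

Let $k\ge4$. We may assume $\delta\le1/12$, as otherwise the stated probability is negative. By Lemma~\ref{lem:overlap}, $\rho\le\delta$ for all $t\le0.4\,d^{k/3-1}$, and then $\FFC\ge1/8$ by Lemma~\ref{lem:loss}. For $k\ge12$ we have $k/3-1\ge k/4$, which completes the proof. The bound $\kappa d^{k/4}$ for $k\le11$ is proved in Appendix~\ref{app:small}.
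\end{proof}

\subsection{Proofs of Section~\ref{sec:ws}}\label{app:ws}

\begin{proof}[Proof of Lemma~\ref{lem:ws}]
(a) Let $\partial$ denote differentiation in $w$ along a unit vector $e$, and put $Z=\frac2{\sqrt\pi}\sum_l|e^\top x_l|$. We have $|\sigma|\le1$, $|\sigma'|\le2/\sqrt\pi$ and $|\sigma''|\le4/\pi$. By the product rule, $p=p_{w,\ldots,w}$ satisfies $|\partial p|\le2Z$ and $|\partial^2p|\le2Z^2$. Hence
\[
|\partial^2\FWS|=\big|\E[(\partial p)^2+(p-p_{u,\ldots,u})\,\partial^2p]\big|\le12\,\E Z^2\le48k^2/\pi\le L.
\]

(b) Let $Q=V(w,w)$, $R=V(w,u)$ and $h(z)=1+kz^{k-1}$. By \eqref{eq:loss},
\begin{equation}\label{eq:wsgrad}
\nabla\FWS(w)=h(Q)\,g(w,w)-h(R)\,g(w,u).
\end{equation}
By \eqref{eq:g}, this equals $Aw-Bu$, where $D$ is evaluated at $(w,u)$ and
\[
B=\frac{4h(R)}{\pi D},\qquad A=h(Q)\,a(\norm w)+\frac{2w^\top u}{1+2\norm w^2}\,B.
\]
On $H$ we have $Q,R\in[0,1]$, so $h(Q),h(R)\in[1,k+1]$. Thus $B\ge0$ and $A\ge a(r)\ge\mu$. Moreover, $D\ge\sqrt2r$ and $2w^\top u/(1+2\norm w^2)\le r/\sqrt2$, so $A\le6(k+1)/\pi\le L$.

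(c) Since $u$ is a minimizer, $\nabla\FWS(u)=0$, which settles $v=u$. Let $v=su$ with $0\le s<1$. By (b), $\nabla\FWS(v)=\gamma(v-u)$ for some real $\gamma$, and by (a), $\gamma\le L$. At the point $v$, Lemma~\ref{lem:V}(b) gives $R\ge Q$, so $h(R)\ge h(Q)\ge1$. Put $z=u^\top x_1\sim N(0,r^2)$. Substituting $g(v,v')=\E[\sigma(v'^\top x_1)\sigma'(v^\top x_1)x_1]$ in \eqref{eq:wsgrad},
\begin{align*}
\gamma(1-s)r^2=-u^\top\nabla\FWS(v)
&=\E\big[\big(h(R)\sigma(z)-h(Q)\sigma(sz)\big)\sigma'(sz)\,z\big]\\
&\ge\E\big[\big(\sigma(z)-\sigma(sz)\big)\sigma'(sz)\,z\big]\\
&\ge(1-s)\,\E\big[\sigma'(z)^2z^2\big]=\tfrac4\pi\,\mu\,(1-s)r^2.
\end{align*}
Both inequalities hold pointwise: the integrands are even, and on $[0,\infty)$ the function $\sigma$ is nonnegative, increasing and concave. The last equality is the Gaussian integral $\E[z^2e^{-2z^2}]=r^2\mu$. Hence $\gamma\ge\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
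Let $w\in H$ and $y=w-\eta\nabla\FWS(w)$. By Lemma~\ref{lem:ws}(b), $y=(1-\eta A)w+\eta Bu$, and both coefficients are nonnegative. The projection multiplies $y$ by a number in $(0,1]$. Therefore $w^+\in H$, and
\begin{equation}\label{eq:perp}
\norm{w_\perp^+}\le(1-\eta\mu)\norm{w_\perp}.
\end{equation}
The point $v=w-w_\perp$ lies on $[0,u]$, so by Lemma~\ref{lem:ws}(c),
\[
y-u=(1-\eta\gamma)(w-u)+\eta\gamma\,w_\perp-\eta\big(\nabla\FWS(w)-\nabla\FWS(v)\big).
\]
Projection does not increase the distance to $u$, so Lemma~\ref{lem:ws}(a) gives
\begin{equation}\label{eq:dist}
\norm{w^+-u}\le(1-\eta\mu)\norm{w-u}+2\eta L\norm{w_\perp}.
\end{equation}
Adding $4L/\mu$ times \eqref{eq:perp} to \eqref{eq:dist},
\[
\Phi(w^+)\le(1-\eta\mu)\Phi(w)+2\eta L\norm{w_\perp}\le(1-\eta\mu/2)\,\Phi(w).
\]
The theorem follows, since $\norm{w-u}\le\Phi(w)\le5Lr/\mu$ on $H$.
\end{proof}

\section{The Hardness Result for Small $k$}\label{app:small}

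Let $2\le k\le11$. We use the notation of \eqref{eq:step}, write $n_l=\norm{w_l}$, and work on the event \eqref{eq:init}. The additional fact we exploit is that all filters start with the same norm, $c\sqrt d$. Throughout, $l\ge2$, and implied constants depend only on $c$.

It suffices to treat large $d$. Indeed, for bounded $d$ we can reduce $\kappa$ until only $t=0$ is concerned. If the stated probability is positive, then $\delta<1/8$, so initially $\rho<1/12$. For large $d$, by Lemma~\ref{lem:loss}, it is enough to show that $\rho\le\delta$ up to time $\kappa d^{k/4}$.

\subsection{The Case $k\le6$: The Filters Stay Long}

Suppose that $n_l\ge c\sqrt d/2$ for all $l$, and $\rho\le\delta$, at all times so far. Then $\alpha_ln_l=O(1/d)$, and by Lemma~\ref{lem:V}(c), $\norm{\xi_l}=O(\delta^{k-2}/\sqrt d)$. The same lemma makes $V(\cdot,u)$ Lipschitz with constant $O(1/\sqrt d)$ on the segment from $(1-\alpha_l)w_l$ to $w_l^+$. As in Lemma~\ref{lem:overlap}, a step therefore adds $O(\delta^{k-2}/d)$ to $\rho$. Over at most $\kappa d^{k/4}$ steps, each norm falls by
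\[
O\big(\kappa d^{k/4-1}+\kappa d^{1/6-k/12}\big)=O(\kappa\sqrt d),
\]
and $\rho$ rises by $O(\kappa\delta d^{-k/12})$. For small enough $\kappa$, both hypotheses persist by induction.

\subsection{The Case $7\le k\le11$: The Filters Shrink Together}

Put $\tau=d^{-1/9}$ and $q=10/3$. Consider the following conditions, for all $l,j\ge2$:
\[
\text{(i) }\ |\cos(w_l,u)|\le\delta,\qquad
\text{(ii) }\ |n_l^q-n_j^q|\le\tau^q,\qquad
\text{(iii) }\ n_l\ge\tau.
\]
They hold initially. We claim that if they hold at all times before $T\le d^{k/4}$, then (i) and (ii) hold at time $T$.

The claim suffices. If no condition fails by time $d^{k/4}$, then (i) gives $\rho\le\delta$. Otherwise, only (iii) is violated at the first failure. At that time all $n_l\le2\tau$ by (ii), so $\rho\le3\tau\delta=3d^{-4/9}$ by Lemma~\ref{lem:V}(a). Lemma~\ref{lem:overlap} then keeps $\rho\le5d^{-4/9}\le\delta$ for $\Omega(d^{4(k-3)/9})$ more steps, and $4(k-3)/9>k/4$ for $k\ge7$.

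We prove the claim in three steps. All sums are over $t<T$.

\paragraph{The perturbations are small in total.}
Let $\beta_l=\eta_t\prod_{j\ne l}|R_j|/(1+n_l)$ and $X=\sum_t\beta_l$. By Lemma~\ref{lem:V}(c), $\norm{\xi_l}=O(\beta_l)$. Equation \eqref{eq:V} gives
\begin{equation}\label{eq:Q}
\frac2\pi\cdot\frac{2n_j^2}{1+2n_j^2}\le Q_j\le\frac{2n_j^2}{1+2n_j^2}\qquad(1\le j\le k).
\end{equation}
First, $\alpha_l\le3/4$. If $n_l\ge1$, this follows from $a(1)<3/4$. Otherwise $n_j\le2$ for all $j\ge2$ by (ii), and $\alpha_l\le\frac4\pi(8/9)^5<3/4$. Thus $n_l^+\le n_l-\alpha_ln_l+\norm{\xi_l}$. Telescoping shows that both $n_l$ and $\sum_t\alpha_ln_l$ are $O(\sqrt d+X)$.

Next, Lemma~\ref{lem:V}(a) and \eqref{eq:Q} give $R_j^2\le\frac\pi2\cos^2(w_j,u)\,Q_j$ for every $j$, including $j=1$. Using (i), (iii) and $a(n)=\Theta((1+n)^{-3})$, we get
\[
\beta_l^2=O\big(\delta^{2k-4}\alpha_l(1+n_l)\big)=O\big(\delta^{2k-4}\alpha_ln_l/\tau\big).
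\]
For $k\ge7$ we have $T\delta^{2k-4}/\tau\le d^{13/9-5k/12}\le d^{-53/36}$. By Cauchy--Schwarz,
\[
X^2\le T\sum_t\beta_l^2=O\big(d^{-53/36}(\sqrt d+X)\big).
\]
Hence $X=O(d^{-35/72})=o(\tau\delta)$, and $n_l=O(\sqrt d)$ throughout.

\paragraph{Condition (i).}
Multiplying $w_l$ by $1-\alpha_l$ preserves its direction and leaves a norm of at least $\tau/4$. Adding $\xi_l$ then changes the cosine by $O(\beta_l/\tau)$. The total change is $O(X/\tau)=o(\delta)$, so (i) follows from \eqref{eq:init}.

\paragraph{Condition (ii).}
We first check that the multiplications by $1-\alpha_l$ do not widen the gaps. Write $Q_l=Q(n_l)$, so that $Q'(n)=2na(n)$. With $y=(1+4n^2)^{-1/2}$, the lower bound in \eqref{eq:Q} gives
\[
0\le n\Big(\log\frac Qa\Big)'(n)=\frac{2n^2a(n)}{Q(n)}+\frac{4n^2}{1+2n^2}+\frac{4n^2}{1+4n^2}\le2y+3(1-y^2)\le q.
\]
So $a/Q$ is nonincreasing and $n^qa/Q$ is nondecreasing. Now $\alpha_l$ equals $a(n_l)/Q(n_l)$ times a factor independent of $l$. Therefore $n_l\ge n_j$ implies $\alpha_l\le\alpha_j$ and $\alpha_ln_l^q\ge\alpha_jn_j^q$. Multiplying a filter by $1-\alpha$ lowers $n^q$ by
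\[
\alpha n^q\cdot\frac{1-(1-\alpha)^q}{\alpha},
\]
and the fraction decreases with $\alpha$, by concavity of its numerator. The longer filter thus loses at least as much as the shorter one, and it remains the longer. Their gap does not grow.

It remains to account for $\xi_l$. By \eqref{eq:V} and \eqref{eq:g},
\[
w_l^\top g(w_l,u)=\frac{2\tan(\pi R_l/2)}{\pi(1+2n_l^2)}.
\]
Since $|R_l|\le\delta$ and $\beta_l\le\delta/(1+n_l)$, both $|w_l^\top\xi_l|$ and $\norm{\xi_l}^2$ are $O(\delta\beta_l/(1+n_l))$. This bounds the change in the squared norm when $\xi_l$ is added. The $q$th power of the norm therefore changes by
\[
O\big(\delta\beta_l(1+n_l)^{q-3}\big)=O(\delta d^{1/6}\beta_l)=O(\beta_l).
\]
The gaps start at zero, so at time $T$ they are $o(\tau\delta)=o(\tau^4)$. This gives (ii), and completes the proof of Theorem~\ref{thm:fc}. \qed

\end{document}
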